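\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\newcommand\X[1]{\boldsymbol{X_{#1}}}
\newcommand\Z[1]{\boldsymbol{Z_{#1}}}

\begin{document}

\title{Robust ergodicity for all gains is undecidable for unimolecular networks under two-sensor antithetic integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Briat and Khammash gave algebraic tests certifying that an uncertain unimolecular reaction network under antithetic integral control is ergodic for every controller gain. We show that no exact test for this property exists once a second species of the network may catalyze the reference reaction. The closed-loop network still has only one bimolecular reaction, yet it is undecidable whether it is ergodic for all positive gains and all rates in a given box. Eleven independent uncertain conversion rates and one uncertain measurement rate suffice, even when the closed loop is irreducible and the open loop has a constant linear Lyapunov function. The box is half-open for the ideal controller, and compact when the controller species are diluted. The proof relates ergodicity and high-gain transience to the sign of a linear response, and then encodes a Diophantine equation in that sign.
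\end{abstract}

\section{Introduction}

The rates of a biochemical network are seldom known accurately, so a synthetic controller has to be validated for a whole family of networks. The antithetic integral controller \cite{BGK} is well suited to this task. If a unimolecular network is stable and output controllable then, under irreducibility and a set-point condition, the closed loop is ergodic however large the gain. Briat and Khammash \cite{BK17} showed how to verify the stability hypothesis exactly when the rates range over a box or over all positive values. They also gave sufficient conditions for bimolecular networks, based on the linear Lyapunov functions of \cite{GBK}. This theory was developed further in \cite{BK21}, and linear programming criteria for a wider class of networks appear in \cite{CH}.

How far can exact tests go beyond unimolecular networks? Each nonlinear model in \cite{BK17} (the antithetic loop, the SIR model and the reduced circadian clock) has a \emph{single} bimolecular reaction, so this is the first class in which to look for them. The negative results known to us do not cover it. Reaction networks can simulate register machines \cite{SCWB}, but the simulation uses bimolecular reactions throughout the program. Stability is undecidable for constrained random walks \cite{Gam} and for signed ReLU Hawkes processes \cite{BaK}, which are different models. For deterministic discrete-time systems with a single switching hyperplane, stability was shown to be NP-hard in \cite{BT}.

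We prove that one bimolecular reaction already makes robust ergodicity undecidable. Our networks are the closed loops of \cite{BK17} with one more catalytic reaction, through which a second species of the network produces the first controller species. Such two-sensor controllers serve to regulate ratios and linear combinations of outputs; see e.g. \cite{ASCP}. Each uncertain rate belongs to one reaction and varies independently of the others, while the gain ranges over all positive values, as in \cite{BGK,BK17}. The open-loop networks pass the tests of \cite{BK17}, and all the closed loops become ergodic when the added reaction is deleted. It follows that no family of finitely checkable certificates, such as polynomial Lyapunov functions of unrestricted degree, is complete for networks with one bimolecular reaction.

The proof has two parts. The first shows that a nonnegative linear response gives ergodicity for all gains, while a sign change gives transience for large gains, in both cases under nondegeneracy assumptions. It uses the fluid-limit method of \cite{Dai,Meyn}. The second part shows that the sign of this response over a box of conversion rates is undecidable. For a known linear system, the sign problem was proved NP-hard in \cite{BDJB}. Our reduction starts from the trigonometric encoding of Diophantine equations due to Richardson \cite{Rich}. The main difficulty is that a rate which occurs in only one reaction must generate arbitrary monomials as well as an oscillation of adjustable frequency.

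\textbf{Outline.} Section \ref{sec:prel} describes the model. Section \ref{sec:erg} proves the criteria for ergodicity and transience, and Section \ref{sec:und} proves undecidability. Section \ref{sec:ex} illustrates the criteria on a small network.

\textbf{Notations.} We write $e_j$ for the standard basis vectors, $\mathbf{1}$ for a vector of ones, $\col$ for stacking, $|\cdot|$ for the 1-norm or the modulus, and $\ii$ for the imaginary unit. Inequalities and the operations $a^\pm=\max(\pm a,0)$ are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. The letter $C$ denotes a positive constant that may change from line to line.

\section{Preliminaries on reaction networks}\label{sec:prel}

\subsection{Unimolecular networks and ergodicity}

All networks have stochastic mass-action kinetics. The open-loop network has species $\X{1},\ldots,\X{d}$ and is unimolecular, meaning that each reaction has at most one reactant. Its drift at the state $x$ is $Ax+b_0$, where the \emph{characteristic matrix} $A$ is Metzler and $b_0\ge0$. A degradation $\X{j}\to\emptyset$, a catalytic reaction $\X{j}\to\X{j}+\X{i}$ and a conversion $\X{j}\to\X{i}$ with rate $\rho$ contribute $-\rho e_je_j^T$, $\rho e_ie_j^T$ and $\rho(e_i-e_j)e_j^T$ to $A$, respectively.

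A network is \emph{ergodic} if its law converges to the same stationary distribution from every initial state. An irreducible nonexplosive chain is ergodic if and only if it is positive recurrent. Otherwise, the probability of each state tends to zero.

\subsection{Two-sensor antithetic integral control}

The controller of \cite{BGK} consists of the reactions
\begin{equation}\label{eq:aic}
\emptyset\xrightarrow{\mu}\Z{1},\quad \X{\ell}\xrightarrow{\theta}\X{\ell}+\Z{2},\quad \Z{1}+\Z{2}\xrightarrow{\eta}\emptyset,\quad \Z{1}\xrightarrow{k}\Z{1}+\X{1},
\end{equation}
where $k$ is the \emph{gain}. We add the second sensor
\begin{equation}\label{eq:sensor}
\X{m}\xrightarrow{\nu}\X{m}+\Z{1}.
\end{equation}
We also allow the dilution reactions $\Z{1}\to\emptyset$ and $\Z{2}\to\emptyset$ at a known rate $\gamma\ge0$. The ideal integral controller corresponds to $\gamma=0$. The annihilation in \eqref{eq:aic} is the only bimolecular reaction of the closed-loop network.

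\begin{define}
The \emph{response} of the open-loop network is $h:=\theta h_\ell-\nu h_m$, where
\[
h_j(t):=\int_0^te^{-\gamma(t-s)}e_j^Te^{As}e_1\,ds.
\]
\end{define}
When $\gamma=0$, this is the step response of the output $c^Tx$, where $c:=\theta e_\ell-\nu e_m$. We consider two conditions on it:
\begin{enumerate}
\item[(P)] $h(t)\ge0$ for all $t\ge0$ and, if $\gamma=0$, then $h_\infty:=\lim_{t\to\infty}h(t)>0$.
\item[(S)] $h'(0)=0$, and there is a $\tau>0$ such that $h>0$ on $(0,\tau)$, $h(\tau)=0$ and $h'(\tau)<0$.
\end{enumerate}

\section{Ergodicity and transience of the closed-loop network}\label{sec:erg}

\subsection{Preliminaries}

Throughout this section $A$ is Hurwitz stable. Let $\Xi:=\col(X,Z_1-Z_2)$ and $W:=\min(Z_1,Z_2)$. We compare $\Xi$ with the solution $\xi=\col(x,z)$ of
\begin{equation}\label{eq:fluid}
\dot x=Ax+ke_1z^+,\qquad \dot z=-c^Tx-\gamma z.
\end{equation}
The right-hand side $\mathcal{F}(\xi)$ is globally Lipschitz and positively homogeneous. Let $\xi^0$ be the solution for $k=0$ with the same initial condition, and let $f$ be its last entry. With $\Gamma(t):=\col(e^{At}e_1,-h(t))$, variation of constants gives
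\begin{equation}\label{eq:voc}
\xi(t)=\xi^0(t)+k\int_0^t\Gamma(t-s)z^+(s)\,ds,\qquad z(t)=f(t)-k\int_0^th(t-s)z^+(s)\,ds.
\end{equation}
If $\gamma=0$, set $L(\xi):=|x|+z^+$ and $V:=1+|X|+Z_1$. If $\gamma>0$, set $L(\xi):=|\xi|$ and $V:=1+|X|+Z_1+Z_2$. In both cases
\begin{equation}\label{eq:VL}
1+L(\Xi)\le V\le1+L(\Xi)+2W.
\end{equation}

\begin{lemma}\label{lem:approx}
The closed-loop network is nonexplosive. For fixed rates and $0<T_0\le T$, there is a constant $C$ such that, for every initial state, with $N:=V(0)$ and $\xi(0):=\Xi(0)$,
\[
\sup_{t\le T}\E[V(t)^3]\le CN^3,\qquad \E\Big[\sup_{t\le T}|\Xi(t)-\xi(t)|\Big]\le CN^{1/2},\qquad \sup_{T_0\le t\le T}\E[W(t)]\le CN^{3/4}.
\]
\end{lemma}
\begin{proof}
The reactions other than the annihilation have bounded jumps and total propensity at most $CV$. The annihilation decreases $V$ and consumes a molecule of $\Z{1}$. Comparison with a linear birth process gives nonexplosion and the first bound. Counting the molecules of $\Z{1}$ also gives
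\begin{equation}\label{eq:count}
\eta\int_0^t\E[Z_1Z_2]\,ds\le Z_1(0)+\int_0^t(\mu+\nu\E[X_m])\,ds.
\end{equation}
Since $W^2\le Z_1Z_2$, the Cauchy--Schwarz inequality yields $\int_0^T\E[W]\,ds\le CN^{1/2}$. As $Z_1=(Z_1-Z_2)^++W$, we have
\begin{equation}\label{eq:mart}
\Xi(t)=\Xi(0)+\int_0^t\big[\mathcal{F}(\Xi)+\col(b_0+kWe_1,\mu)\big]ds+\mathcal{M}(t),
\end{equation}
where $\mathcal{M}$ is a martingale. The annihilation does not change $\Xi$, so Doob's inequality gives $\E[\sup_{t\le T}|\mathcal{M}(t)|^2]\le CN$. The second bound follows from Gronwall's lemma.

Finally, $W$ increases by unit jumps at a rate at most $CV$. Hence $\E[W(t)]\le\E[W(s)]+CN(t-s)$ for $s\le t\le T$. Averaging over $s\in[t-T_0N^{-1/4},t]$ gives the third bound.
\end{proof}

\begin{lemma}\label{lem:contract}
Assume (P). For each $k>0$, there is a $T>0$ such that every solution of \eqref{eq:fluid} satisfies $L(\xi(T))\le L(\xi(0))/2$.
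\end{lemma}
\begin{proof}
By \eqref{eq:voc} we have $z\le f$. If $\gamma>0$, then $\xi^0$ and $\Gamma$ decay exponentially. So do $z^+$ and, by \eqref{eq:voc}, $\xi$, uniformly over $|\xi(0)|\le1$. This proves the claim.

Let $\gamma=0$ and $L(\xi(0))\le1$. Then $z\le f\le C$. Put $I(t):=\int_0^tz^+ds$ and choose $T_1$ such that $h\ge h_\infty/2$ on $[T_1,\infty)$. If $t\ge T_1$ and $z(t)>0$, then \eqref{eq:voc} gives $kh_\infty I(t-T_1)/2\le C$, and hence $I(t)\le C$. After time $T_1$ the function $I$ grows only at such times, so $I(\infty)\le C$. Since $A$ is Hurwitz stable, homogeneity now gives, for every solution,
\[
\sup_{t\ge0}L(\xi(t))+\int_0^\infty L(\xi(t))\,dt\le CL(\xi(0)).
\]
Applying this from each starting time $t\le T$, we get $TL(\xi(T))\le C\int_0^TL(\xi(t))\,dt\le C^2L(\xi(0))$. It suffices to take $T=2C^2$.
\end{proof}

Under (S), a short pulse of $z^+$ triggers another one about $\tau$ time units later. The next lemma shows that a large gain amplifies the pulses while keeping them short.

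\begin{lemma}\label{lem:expand}
Assume (S) and let $t_0:=\tau/2$. There are a $k_0$ and a closed ball $\mathcal{B}\not\ni0$, with center $\Gamma(t_0)$ and radius $\varepsilon>0$, with the following property. If $k\ge k_0$ and $\xi(0)\in\mathcal{B}$, then $|\xi(t)/\kappa-\Gamma(t_0)|\le\varepsilon/2$ for some $t\in[t_0,2\tau]$ and some $\kappa\ge2$.
\end{lemma}
\begin{proof}
The constants in this proof depend neither on $k$ nor on $\xi(0)\in\mathcal{B}$. Since $h$ is analytic and $h(0)=h'(0)=0$, there are $r\ge2$ and $a_1,a_2>0$ such that $a_1t^r\le h(t)\le a_2t^r$ on $[0,t_0]$.

We have $\xi=\xi^0$ as long as $z\le0$. Starting from $\Gamma(t_0)$, the function $f(t)=-h(t_0+t)$ is negative until $t_0$, where it crosses zero transversally. Hence, for small $\varepsilon$, every solution from $\mathcal{B}$ starts with $z<0$ and first reaches $z=0$ before time $\tau$. It does so in a fixed bounded set and with $\dot z\ge2\sigma$, for some fixed $\sigma>0$.

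Restart the clock at that time. Then $2\sigma t-Ct^2\le f(t)\le Ct$ on $[0,t_0]$. On this interval, \eqref{eq:voc} gives first $z(t)\le Ct$ and then
\[
z(t)\ge2\sigma t-Ct^2-Ckt^{r+2}.
\]
Put $t_k:=c_1k^{-1/(r+1)}$ with $c_1>0$ small. For large $k$ we have $z(t)\ge\sigma t$ on $[0,t_k]$, so that
\[
\kappa:=k\int_0^{t_0}z^+ds\ge k\int_0^{t_k}z^+ds\ge c_2t_k^{1-r}
\]
for some $c_2>0$. As $r\ge2$, this tends to infinity with $k$. For $2t_k\le t\le t_0$, equation \eqref{eq:voc} also gives
\[
z(t)\le Ct-a_1(t/2)^rc_2t_k^{1-r}.
\]
The right-hand side is negative when $t\ge c_3t_k$, for some constant $c_3\ge2$. Thus $z^+$ vanishes on $[c_3t_k,t_0]$, and \eqref{eq:voc} yields $\xi(t_0)/\kappa=\Gamma(t_0)+O(\kappa^{-1}+t_k)$. The result follows.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:criteria}
Assume that $A$ is Hurwitz stable, that the closed-loop network is irreducible on $\mathbb{Z}_{\ge0}^{d+2}$, and that $b_0=0$ if $\gamma=0$.
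\begin{enumerate}[(a)]
\item Under (P), the closed-loop network is ergodic for all $\mu,\eta,k>0$.
\item Under (S), there is a $k_0$ such that it is transient for all $k\ge k_0$ and all $\mu,\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $T$ from Lemma \ref{lem:contract}, and put $N:=V(0)$ and $J:=(V(T)-N/2)^+$. By \eqref{eq:VL}, we have $J\le1+|\Xi(T)-\xi(T)|+2W(T)$. Lemma \ref{lem:approx} gives $\E[J]\le CN^{3/4}$ and $\E[J^3]\le CN^3$, whence $\E[J^2]\le CN^{15/8}$. Therefore
\[
\E[V(T)^2]\le N^2/4+CN^{15/8}\le N^2/2+C
\]
for every initial state. Iterating this, and using Lemma \ref{lem:approx} between multiples of $T$, we obtain
\begin{equation}\label{eq:moment}
\sup_{t\ge0}\E[V(t)^2]<\infty.
\end{equation}
Suppose that the network is not ergodic, so that the probability of each finite set tends to zero. If $\gamma>0$, this contradicts \eqref{eq:moment}, because $V$ has finite sublevel sets.

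If $\gamma=0$, fix $R>0$. The sets $\{V\le R',Z_2\le R\}$ are finite, and $Z_1(t)$ is uniformly integrable by \eqref{eq:moment}. Hence $\E[Z_1(t);Z_2(t)\le R]\to0$. By \eqref{eq:count} and \eqref{eq:moment}, we also have $t^{-1}\int_0^t\E[Z_1;Z_2>R]\,ds\le C/R$ for $t\ge1$. As $R$ is arbitrary, $t^{-1}\int_0^t\E[Z_1]\,ds\to0$. Since $h_\infty=-c^TA^{-1}e_1$, equation \eqref{eq:mart} gives
\[
\frac{d}{dt}\E[Z_1-Z_2+c^TA^{-1}X]=\mu-kh_\infty\E[Z_1].
\]
The expectation on the left therefore tends to $+\infty$. But it is at most $C\E[V]$, which contradicts \eqref{eq:moment}.

(b) Fix $k\ge k_0$, with $k_0$ and $\mathcal{B}$ from Lemma \ref{lem:expand}. For $\lambda\ge1$, let $\mathcal{G}_\lambda$ be the set of states with $\Xi\in\lambda\mathcal{B}$ and $W\le\lambda$. It is nonempty for large $\lambda$, because $e^{At_0}e_1\ge0$. Start from a state in $\mathcal{G}_\lambda$, so that $V(0)\le C\lambda$, and let $t$ and $\kappa$ be given by Lemma \ref{lem:expand} for the initial condition $\Xi(0)/\lambda$.

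Since $\mathcal{F}$ is Lipschitz and $0\notin\mathcal{B}$, the solution $\xi$ starting at $\Xi(0)$ satisfies $|\xi|>\varepsilon'\lambda$ on $[0,2\tau]$, for some fixed $\varepsilon'\in(0,\varepsilon/2)$. By Lemma \ref{lem:approx} and Markov's inequality, with probability at least $1-C\lambda^{-1/4}$ we have both $|\Xi-\xi|\le\varepsilon'\lambda$ on $[0,t]$ and $W(t)\le\lambda$. On this event the chain avoids the origin on $[0,t]$ and belongs to $\mathcal{G}_{\kappa\lambda}$ at time $t$.

We iterate this step with the Markov property. Each step lasts at least $t_0$ and at least doubles $\lambda$. The probability of ever visiting the origin is thus at most $C\sum_{j\ge0}(2^j\lambda)^{-1/4}$, which is less than one for large $\lambda$. By irreducibility, the chain is transient.
\end{proof}

\section{Undecidability of robust ergodicity}\label{sec:und}

\subsection{Preliminaries}

We use the following form of the unsolvability of Hilbert's tenth problem.

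\begin{theorem}[Matiyasevich; see \cite{Jones}]\label{th:h10}
No algorithm decides whether a polynomial in nine variables with integer coefficients has a zero in $\mathbb{Z}_{\ge0}^9$.
\end{theorem}

From now on, $P$ is a nonconstant integer polynomial in $n-2$ variables. The first lemma is a variant of Richardson's construction \cite{Rich} in which the cosines have constant coefficients.

\begin{lemma}\label{lem:phi}
One can compute an integer polynomial $\Pi$ in $n$ variables, of degree $D\ge2$, such that
\[
\Phi(x):=\Pi(x)-\sum_{j=1}^{n-1}\cos x_j
\]
is nonnegative on $\mathbb{R}_{\ge0}^n$ if and only if $P$ has no zero in $\mathbb{Z}_{\ge0}^{n-2}$.
\end{lemma}
\begin{proof}
Write $x=\col(u,y)$ with $u\in\mathbb{R}^{n-1}$. Let $R(u)$ be the square of the homogenization of $P$, the new variable being $u_{n-1}$. Choose $Q(u):=C(1+\sum_ju_j)^{\deg R}$, with $C$ a positive integer, such that $|R(u')-R(u)|\le Q(u)\|u'-u\|_\infty$ whenever $u\ge0$ and $\|u'-u\|_\infty\le\pi$. Define $\Pi$ by
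\[
\Phi=\Big[R(u)+\sum_{j=1}^{n-1}(1-\cos u_j)\Big]+5Q(u)^2y^2-y\big(1-(u_{n-1}-6)^2\big).
\]
If $P(a)=0$ with $a\in\mathbb{Z}_{\ge0}^{n-2}$, then $\Phi<0$ for $u=2\pi\col(a,1)$ and small $y>0$.

Suppose that $P$ has no such zero, and let $x\ge0$. If $|u_{n-1}-6|\ge1$, then clearly $\Phi\ge0$. Otherwise, rounding $u$ to $2\pi\mathbb{Z}^{n-1}$ gives a point $u'=2\pi\col(a,1)$ with $a\ge0$, so that $R(u')\ge1$. Let $\Delta:=\|u'-u\|_\infty\le\pi$. If $\Delta\le1/(2Q)$, then $R(u)\ge1/2$. If not, then $1-\cos\Delta\ge\Delta^2/5\ge1/(20Q^2)$. In both cases the bracket is at least $1/(20Q^2)$. The remaining terms are at least $5Q^2y^2-y\ge-1/(20Q^2)$.
\end{proof}

Our aim is a response whose sign follows that of $\Phi(\rho t/8)$, where $\rho\in\mathbb{R}_{\ge0}^n$ is a vector of conversion rates. We use one block for each rate. For a positive multiple $N$ of $8$, define
\[
\beta_3:=\frac{7}{20},\qquad\beta_7:=\frac{3}{20},\qquad\beta_N:=\frac{5}{2(2^{N/2}+4)},\qquad\beta_4:=\frac12-\beta_N,
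\]
let the other $\beta_a$ be zero, and put $q_N(s):=1-\sum_{a=1}^N\beta_a\big(\frac{2}{s+1}\big)^a$. The $j$-th block, with $N=N_j$ to be chosen, is the positive system
\begin{equation}\label{eq:block}
\begin{aligned}
\dot u_1&=ju_4-\rho_ju_1+2j\sum_{a=1}^N\beta_ay_a+\mathrm{in},&\qquad\dot u_{a+1}&=ju_a\quad(1\le a\le3),\\
\dot y_1&=\rho_ju_1-jy_1,&\dot y_{a+1}&=2jy_a-jy_{a+1}\quad(1\le a<N),
\end{aligned}
\end{equation}
with input $\mathrm{in}$ and output $u_1$. The parameter $\rho_j$ enters as the rate of a single conversion, from $u_1$ to $y_1$. The transfer function is
\[
B_j(s;\rho_j)=\big[s-j^4s^{-3}+\rho_jq_{N_j}(s/j)\big]^{-1},
\]
and that of the $n$ blocks in series is $B(s;\rho):=\prod_{j=1}^nB_j(s;\rho_j)$. The next lemma provides the oscillations and the monomials.

\begin{lemma}\label{lem:blocks}
One can compute $N_1,\ldots,N_n$ and a finite set $\Omega$ of integers larger than $n$ such that the following statements hold.
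\begin{enumerate}[(a)]
\item For small $\rho\ge0$, the function $B_j$ has simple poles at $j$, $\lambda_j$ and $\bar\lambda_j$, where
\[
\lambda_j=\ii(j+\rho_j/8)+O(\rho_j^2),\qquad\re\lambda_j\le0.
\]
Its other poles lie within $1/4$ of $-j$. The residue $r_j(\rho)$ of $B$ at $\lambda_j$ is analytic in $\rho$, and $r_j(0)\in\mathbb{Q}(\ii)\setminus\{0\}$.
\item Every polynomial in $\mathbb{Q}(\ii)[\rho]$ agrees, up to $O(|\rho|^{D+2})$, with a $\mathbb{Q}(\ii)$-linear combination of the functions $B(\ii\omega;\rho)$, $\omega\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This part holds for any choice of the $N_j$. At $\rho_j=0$, the matrix of \eqref{eq:block} has the simple eigenvalues $j$ and $\pm\ii j$, and all its other eigenvalues equal $-j$. The pole $j$ does not move with $\rho_j$, because $q_N(1)=0$.

To follow the pole near $\ii j$, we may rescale and take $j=1$. At $s=\ii$ we have $w:=2/(s+1)=1-\ii$, so $w^3=-2-2\ii$, $w^4=-4$, $w^7=8+8\ii$ and $w^N=2^{N/2}$. Since $q_N'=\frac12\sum_aa\beta_aw^{a+1}$ and $2^{N/2}\beta_N\ge2$, we find
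\[
q_N(\ii)=-\ii/2,\qquad\im q_N'(\ii)=8\beta_4-\tfrac12N2^{N/2}\beta_N\le4-N<0.
\]
For $s=\ii+\Delta$ we have $s-s^{-3}=4\Delta+6\ii\Delta^2+O(\Delta^3)$. Solving $s-s^{-3}+\rho_1q_N(s)=0$ gives
\[
\Delta=\ii\rho_1/8+\Delta_2\rho_1^2+O(\rho_1^3),\qquad\re\Delta_2=\im q_N'(\ii)/32<0.
\]
Finally, $B_j(s;0)=s^3/(s^4-j^4)$, so $r_j(0)=\frac14\prod_{j'\ne j}B_{j'}(\ii j;0)\ne0$.

(b) Let $G_j(s):=B_j(s;0)q_{N_j}(s/j)$. Then $B(s;\rho)=B(s;0)\prod_j(1+\rho_jG_j(s))^{-1}$. Up to sign and the factor $B(s;0)$, the Taylor coefficients of $B$ in $\rho$ are therefore the monomials in $G_1,\ldots,G_n$. The function $G_j$ has a pole of order $N_j+1$ at $-j$, simple poles at $\pm\ii j$, and no other pole on the Riemann sphere. Choose successively
\[
N_j\ge(D+1)\sum_{j'<j}(N_{j'}+3).
\]
We show by induction on $j$ that no nonzero complex polynomial of degree at most $D+1$ vanishes identically at $(G_1,\ldots,G_j)$. Write it as $\sum_{a=0}^pR_a(G_1,\ldots,G_{j-1})G_j^a$ with $R_p\ne0$. By induction we may assume $p\ge1$, and the coefficient of $G_j^p$ is a nonzero rational function. It has at most $N_j$ poles, so it vanishes at $-j$ to order at most $N_j$. All the coefficients are finite at $-j$. The top term thus has a pole of order at least $p(N_j+1)-N_j>(p-1)(N_j+1)$ there, which the other terms cannot cancel.

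Hence the Taylor coefficients of $B$ of order at most $D+1$ are linearly independent rational functions of $s$. A nonzero rational function has finitely many zeros, so their values at $\ii(n+1),\ii(n+2),\ldots$ eventually form a matrix of full rank. Its entries lie in $\mathbb{Q}(\ii)$, and (b) follows.
\end{proof}

\begin{proposition}\label{prop:g}
One can compute a rational $\delta>0$ and functions $F_0,F_1\in\mathbb{Q}(s)$, both $O(s^{-4})$ at infinity, such that the inverse Laplace transform $g(t;\rho)$ of $F_0(s)+F_1(s)B(s;\rho)$ has the following properties.
\begin{enumerate}[(a)]
\item $g(t;\rho)\ge t^3$ for all $t\in[0,1]$ and $\rho\in[0,\delta]^n$.
\item If $\Phi\ge0$ on $\mathbb{R}_{\ge0}^n$, then $g(t;\rho)\ge0$ for all $t\ge0$ and $\rho\in[0,\delta]^n$.
\item Otherwise, $g(t;\rho)<0$ for some $t>0$ and $\rho\in(0,\delta]^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Throughout, $\rho\ge0$ is small, and we identify $|\rho|$ with the polynomial $\sum_j\rho_j$.

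\emph{Step 1: the target polynomial.} The exponential is 1-Lipschitz on the closed left half-plane. By Lemma \ref{lem:blocks}(a), there is an integer $C_1$, depending only on $B$, such that
\begin{equation}\label{eq:C1}
\sum_{j=1}^{n-1}\Big|\frac{r_j(\rho)}{r_j(0)}e^{\lambda_jt}-e^{\ii(j+\rho_j/8)t}\Big|\le C_1(|\rho|+|\rho|^2t),\qquad t\ge0.
\end{equation}
Define
\[
\mathcal{E}:=(C_1+1)(|\rho|+|\rho|^2t)+|\rho|^{D+1}t^D,\qquad\Psi:=\Pi(\rho t/8)+\mathcal{E}.
\]
The term $\mathcal{E}$ will absorb the approximation errors. For numbers $f_{\omega,a}\in\mathbb{Q}(\ii)$, put
\[
H_\omega(t;\rho):=\sum_{a=0}^Df_{\omega,a}\big[(t+\partial_s)^aB(s;\rho)\big]_{s=\ii\omega}.
\]
The coefficient of $t^a$ in $\sum_{\omega\in\Omega}H_\omega$ is $\sum_\omega f_{\omega,a}B(\ii\omega;\rho)$ plus terms involving only the $f_{\omega,a'}$ with $a'>a$. Applying Lemma \ref{lem:blocks}(b) for $a=D,D-1,\ldots,0$, we choose these numbers so that
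\begin{equation}\label{eq:H}
\sum_{\omega\in\Omega}H_\omega=\Psi/2+O(|\rho|^{D+2}t^D),\qquad t\ge1.
\end{equation}

\emph{Step 2: the filter $F_1$.} We prescribe the principal part $\sum_aa!f_{\omega,a}(s-\ii\omega)^{-a-1}$ at each $\ii\omega$, $\omega\in\Omega$, together with
\[
F_1(j)=F_1'(\ii j)=0\quad(1\le j\le n),\qquad F_1(\ii j)=-\frac{1}{2r_j(0)}\quad(1\le j<n),\qquad F_1(\ii n)=0,
\]
and the conjugate data at the conjugate points. Take the denominator $(s+1)^p\prod_\omega(s^2+\omega^2)^{D+1}$. The conditions form a Hermite interpolation problem for the numerator, whose size does not depend on $p$. Its solution of least degree has rational coefficients, by uniqueness and conjugation symmetry. For large $p$ we get $F_1=O(s^{-4})$.

\emph{Step 3: the residues.} The inverse transform $g_1$ of $F_1B$ is the sum of the residues of $F_1Be^{st}$. The poles $1,\ldots,n$ are cancelled. Integrating on the circles of radius $1/2$ about $-1,\ldots,-n$ shows that the poles inside them contribute $O(e^{-t/2})$, uniformly in $\rho$. Hence
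\[
g_1=2\re\sum_{\omega\in\Omega}H_\omega e^{\ii\omega t}+2\re\sum_{j=1}^nF_1(\lambda_j)r_j(\rho)e^{\lambda_jt}+O(e^{-t/2}).
\]
Let $\chi:=|e^{\ii t}-1|$, so that $|e^{\ii jt}-1|\le j\chi$ for every integer $j\ge1$. We also have $F_1(\lambda_j)=F_1(\ii j)+O(|\rho|^2)$. With \eqref{eq:C1} and \eqref{eq:H}, this gives a constant $C_2$ such that, for $t\ge1$,
\[
|g_1-\Phi(\rho t/8)-\mathcal{E}|\le C_1(|\rho|+|\rho|^2t)+C_2\big(|\rho|^2+|\rho|^{D+2}t^D+t^D\chi+e^{-t/2}\big).
\]
Choose $\delta\le1/(nC_2)$ so small that all the preceding estimates hold on $[0,\delta]^n$. The right-hand side is then at most $\mathcal{E}+C_2(t^D\chi+e^{-t/2})$.

\emph{Step 4: the filter $F_0$.} Let $F_0$ be the Laplace transform of $g_0(t):=Kt^3(e^t\chi^2+e^{-t/2})$, where $K$ is an integer. Since $\chi^2=2-2\cos t$, we have $F_0\in\mathbb{Q}(s)$ and $F_0=O(s^{-4})$. Note that $C_2t^D\chi\le e^t\chi^2+C_2^2t^{2D}e^{-t}/4$, and that $|g_1|\le Ct^3$ on $[0,1]$. We can therefore take $K$ so large that (a) holds and $g_0\ge C_2(t^D\chi+e^{-t/2})$ for $t\ge1$. Then $g=g_0+g_1$ satisfies
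\begin{equation}\label{eq:sandwich}
\Phi(\rho t/8)\le g(t;\rho)\le\Phi(\rho t/8)+2\mathcal{E}+2g_0(t),\qquad t\ge1.
\end{equation}
This proves (b). For (c), continuity gives an $x>0$ with $\Phi(x)<0$. Take $\rho=8x/t$ and let $t\to\infty$ through multiples of $2\pi$. Then $\rho\to0$, $\mathcal{E}=O(1/t)$ and $g_0(t)=Kt^3e^{-t/2}\to0$. By \eqref{eq:sandwich}, we eventually have $g<0$.

\emph{Step 5: computability.} The filters are obtained by linear algebra over $\mathbb{Q}(\ii)$. Apart from explicit bounds in $t$, each estimate used above reduces to a bound on a known algebraic function of $\rho$, or on a known rational function of $(s,\rho)$ with $s$ on a fixed circle. Whether given rational constants satisfy such a bound is decidable by Tarski's procedure \cite{Tarski}. Suitable constants exist, so they can be found by enumeration.
\end{proof}

\subsection{Main result}

Fix a rational $\gamma\ge0$ and let $\nu=1$. The uncertainty set for $(\rho,\theta)$ is
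\[
\mathcal{P}:=(0,\delta]^n\times(1,2]\quad\text{if }\gamma=0,\qquad\mathcal{P}:=[0,\delta]^n\times[1,2]\quad\text{if }\gamma>0.
\]

\begin{theorem}\label{th:main}
From a nonconstant integer polynomial $P$ in $n-2$ variables, one can compute a rational $\delta>0$ and a unimolecular network with species $\X{1},\X{\ell},\X{m}$ as follows. The network has $n$ conversion reactions, with rates $\rho_1,\ldots,\rho_n$, and all its other rates are fixed rational numbers. There is a constant vector $v>0$ with $v^TA(\rho)<0$ for all $\rho\ge0$, and $\X{1}$ catalyzes $\X{\ell}$. The closed-loop network is irreducible for all $(\rho,\theta)\in\mathcal{P}$ and $\mu,\eta,k>0$, and the following statements are equivalent:
\begin{enumerate}[(a)]
\item The polynomial $P$ has no zero in $\mathbb{Z}_{\ge0}^{n-2}$.
\item The closed-loop network is ergodic for all $(\rho,\theta)\in\mathcal{P}$ and all $\mu,\eta,k>0$.
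\item The closed-loop network with $\mu=\eta=1$ is recurrent for all $(\rho,\theta)\in\mathcal{P}$ and all $k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first build a linear system $\dot x=M(\rho)x+e_1u$ with $M(\rho)$ Metzler. Its first equation is $\dot x_1=u$. The state $x_1$ feeds the blocks \eqref{eq:block}, connected in series. Let $\mathrm{in}_1$ be the output of the last block, and let $\mathrm{in}_0:=x_1$.

For $a=0,1$, let $(M_a,e_1)$ be the controllable companion pair of the denominator of $F_a$. We represent its state as a difference $\psi_a-\psi_a'$, a standard device (see e.g. \cite{OK}):
\[
\dot\psi_a=M_a^+\psi_a+M_a^-\psi_a'+\mathbf{1}x_1+e_1\mathrm{in}_a,\qquad\dot\psi_a'=M_a^-\psi_a+M_a^+\psi_a'+\mathbf{1}x_1.
\]
The column sums of the matrix built so far do not depend on $\rho$. Let $\alpha$ be a positive integer larger than all of them. The function $s^2(s-\alpha+\gamma)F_a(s)$ is strictly proper, so it equals $\zeta_a(sI-M_a)^{-1}e_1$ for a rational row vector $\zeta_a$. We add two last states,
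\[
\dot x_\ell=x_1+\sum_{a=0}^1(\zeta_a^+\psi_a+\zeta_a^-\psi_a'),\qquad\dot x_m=x_1+\sum_{a=0}^1(\zeta_a^-\psi_a+\zeta_a^+\psi_a').
\]
The transfer function from $u$ to $x_\ell-x_m$ is $(s-\alpha+\gamma)(F_0+F_1B)$. Setting $A(\rho):=M(\rho)-\alpha I$ shifts $s$ to $s+\alpha$. For this matrix we thus have $h_\ell-h_m=e^{-\alpha t}g$, and so
\begin{equation}\label{eq:hg}
h(t)=e^{-\alpha t}g(t;\rho)+(\theta-1)h_\ell(t).
\end{equation}

The matrix $A(0)$ is Metzler with a negative diagonal. We realize its diagonal entries by degradations and its nonzero off-diagonal entries by catalytic reactions. Adding the $n$ conversions gives a network with characteristic matrix $A(\rho)$. If $\gamma>0$, we also give every species an inflow of rate one. Let $v$ have all its entries equal to one, except for sufficiently small positive entries $v_\ell$ and $v_m$. Then $v^TA(\rho)$ is negative and independent of $\rho$. Since $\X{1}$ catalyzes $\X{\ell}$, we have $h_\ell>0$ on $(0,\infty)$, and $h_\ell$ is increasing if $\gamma=0$.

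Every open-loop species can be produced in any amount, from $\X{1}$ if $\rho>0$ and by its inflow if $\gamma>0$. To reach a prescribed state, first produce a molecule of $\Z{1}$ and an excess of all the open-loop species. Then adjust $Z_1$ and $Z_2$ using \eqref{eq:aic}, and degrade the excess. This proves irreducibility.

If (a) holds, then $g\ge0$ by Lemma \ref{lem:phi} and Proposition \ref{prop:g}. By \eqref{eq:hg}, condition (P) holds on $\mathcal{P}$, and Theorem \ref{th:criteria} gives (b). Clearly (b) implies (c).

Suppose finally that (a) fails. Then $g(t_*;\rho)<0$ for some $t_*>0$ and $\rho\in(0,\delta]^n$, so the smooth function $h_m/h_\ell$ on $(0,\infty)$ exceeds one at $t_*$. By Sard's theorem, it has a regular value $\theta\in(1,2)$ smaller than its value at $t_*$. For this $\theta$, the response $h=h_\ell\cdot(\theta-h_m/h_\ell)$ is negative at $t_*$, and all its positive zeros are simple. It is positive on $(0,1]$ by \eqref{eq:hg} and Proposition \ref{prop:g}(a), and $h'(0)=c^Te_1=0$. Hence (S) holds. By Theorem \ref{th:criteria}, the closed-loop network is transient for large $k$, and (c) fails.
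\end{proof}

\begin{corollary}
Fix a rational $\gamma\ge0$. Given a unimolecular network with eleven uncertain conversion rates under the controller \eqref{eq:aic}--\eqref{eq:sensor}, it is undecidable whether the closed loop is ergodic for all $(\rho,\theta)\in\mathcal{P}$ and all $k>0$. The instances with this property are not even recursively enumerable. Both statements hold whether $\mu$ and $\eta$ are equal to one or range over all positive values.
\end{corollary}
\begin{proof}
The polynomials in nine variables that have a zero in $\mathbb{Z}_{\ge0}^9$ can be enumerated. By Theorem \ref{th:h10}, those that have none cannot. Apply Theorem \ref{th:main} with $n=11$.
\end{proof}

Consider any sound method for this problem whose certificates are finite and can be checked by an algorithm. Examples are rational polynomial Lyapunov functions, of any degree in the state and the rates, with sum-of-squares proofs of their drift inequalities. The instances that the method certifies can be enumerated, so it misses infinitely many robustly ergodic networks of the above form. On the other hand, deleting the single reaction \eqref{eq:sensor} from these networks gives $h=\theta h_\ell$. Condition (P) then always holds, and all of them are ergodic.

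\section{Example}\label{sec:ex}

Take four species, each degraded at rate one, with the catalytic reactions $\X{j}\to\X{j}+\X{j+1}$, $j=1,2,3$, at rate one and $\X{1}\to\X{1}+\X{4}$ at rate $\epsilon$. Let $\ell=4$, $m=3$, $\theta=2$, $\nu=1$ and $\gamma=0$. The open-loop network is stable for all positive rates, the closed loop is irreducible, and $h_\infty=1+2\epsilon>0$. A direct computation gives
\[
\frac{e^th(t)}{t^2}=\epsilon+\frac{2\epsilon-1}{6}\,t+(1+2\epsilon)\sum_{j\ge4}\frac{t^{j-2}}{j!}.
\]
For $\epsilon\ge1/2$ this is positive, so the closed loop is ergodic for all $\mu,\eta,k>0$. For $\epsilon=1/20$, its value at $t=1$ is $-1/10+(11/10)(e-8/3)<0$. The function is convex, so its first zero is simple, and the closed loop is transient for large $k$. Thus \emph{lowering} a catalytic rate can destroy ergodicity. In particular, the reduction of \cite{BK17} to the largest catalytic rates does not extend to two-sensor loops.

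\section{Conclusion}

Robust ergodicity for all gains admits no exact test for networks with one bimolecular reaction, even for those that differ from the antithetic loops of \cite{BK17} by one catalytic reaction. The proof uses an unbounded range for the gain, and known values for most of the rates. It leaves open the decidability of two other problems for networks with one bimolecular reaction: the nominal one, in which every rate is fixed, and the fully structural one, in which every rate is free.

\begin{thebibliography}{99}\small

\bibitem{BGK} C. Briat, A. Gupta and M. Khammash, ``Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks,'' \emph{Cell Systems}, vol. 2, 2016.

\bibitem{BK17} C. Briat and M. Khammash, ``Robust and structural ergodicity analysis of stochastic biomolecular networks involving synthetic antithetic integral controllers,'' arXiv:1703.00319, 2017.

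\bibitem{GBK} A. Gupta, C. Briat and M. Khammash, ``A scalable computational framework for establishing long-term behavior of stochastic reaction networks,'' \emph{PLoS Comput. Biol.}, vol. 10, 2014.

\bibitem{BK21} C. Briat and M. Khammash, ``Ergodicity, output-controllability, and antithetic integral control of uncertain stochastic reaction networks,'' arXiv:2001.02116, 2020.

\bibitem{CH} D. Cappelletti and A. Howells, ``Stability and instability conditions for asymptotically linear stochastic reaction networks with bounded nonlinearity,'' arXiv:2612.34476, 2026.

\bibitem{SCWB} D. Soloveichik, M. Cook, E. Winfree and J. Bruck, ``Computation with finite stochastic chemical reaction networks,'' \emph{Natural Computing}, vol. 7, 2008.

\bibitem{Gam} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, 2002.

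\bibitem{BaK} B. Baeumer and C. Kresin, ``Undecidability of stationarity for signed ReLU Hawkes processes,'' arXiv:2612.04766, 2026.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``Complexity of stability and controllability of elementary hybrid systems,'' \emph{Automatica}, vol. 35, 1999.

\bibitem{ASCP} E. Alexis, C. C. M. Schulte, L. Cardelli and A. Papachristodoulou, ``Regulation strategies for two-output biomolecular networks,'' \emph{J. R. Soc. Interface}, vol. 20, 2023.

\bibitem{Dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.

\bibitem{Meyn} S. P. Meyn, ``Transience of multiclass queueing networks via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.

\bibitem{BDJB} P. Bell, J.-C. Delvenne, R. Jungers and V. D. Blondel, ``The continuous Skolem-Pisot problem,'' \emph{Theoret. Comput. Sci.}, vol. 411, 2010; arXiv:0809.2189.

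\bibitem{Rich} D. Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' \emph{J. Symbolic Logic}, vol. 33, 1968.

\bibitem{Jones} J. P. Jones, ``Universal Diophantine equation,'' \emph{J. Symbolic Logic}, vol. 47, 1982.

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{OK} K. Oishi and E. Klavins, ``Biomolecular implementation of linear I/O systems,'' \emph{IET Systems Biology}, vol. 5, 2011.

\end{thebibliography}

\end{document}
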